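\documentclass{lipics-v2021}
\usepackage{amsmath,amssymb,booktabs}
\nolinenumbers
\hideLIPIcs

\title{Dominance proofs without interference or loops}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}

\newcommand{\Dyn}{\mathsf{Dyn}}
\newcommand{\ER}{\mathsf{ER}}
\newcommand{\QG}{\mathsf{G}}
\newcommand{\asg}[1]{\langle #1\rangle}
\newcommand{\tst}{\mathord{?}}
\newcommand{\hole}{\square}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\both}{\dashv\vdash}
\newcommand{\rn}[1]{\textbf{\upshape #1}}

\begin{document}
\maketitle

\begin{abstract}
Rebola-Pardo used dynamic logic to remove interference from redundancy proofs
for SAT solving. He left open the dominance rule, expecting it to need loops and
termination proofs. We present a proof system over loop-free dynamic constraints
that is sound, complete, compositional, interference-free and checkable in
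polynomial time, and we determine its strength for refuting CNF formulas.
If every line is cited at most once, it is polynomially equivalent to extended
resolution. If lines can be reused but programs are written out, it is equivalent
to the quantified calculus $\QG_1$, hence to dominance with linear orders.
If programs can also be named, it is equivalent to the full calculus $\QG$,
and it simulates the decision version of VeriPB dominance with arbitrary preorders.
The simulations are polynomial and may introduce new variables.
\end{abstract}

\section{Introduction}

Proof systems for SAT solving have gained strength in two stages.
The redundancy rules of DRAT, DSR and WSR brought them to the level of
extended resolution ($\ER$)~\cite{KRH18,BT21,RP23}.
Then came the dominance rule of VeriPB~\cite{BGMN23}, which can break many
symmetries at once and now admits orders with auxiliary variables~\cite{Anders25}.
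Ko{\l}odziejczyk and Thapen~\cite{KT24} showed that dominance with linear orders
is equivalent to $\QG_1$, a low fragment of the quantified propositional
calculus $\QG$. The hierarchy $\ER,\QG_1,\QG_2,\dots,\QG$ is believed,
though not known, to be strict.

Both stages rely on \emph{interference}~\cite{HK17}: a step is checked against
the whole formula, so an additional premise can invalidate it.
Rebola-Pardo~\cite{RP25} removed interference from the first stage.
His constraints assert that a clause holds after running a program.
He proved that his system is sound, interference-free and compositional,
and that it simulates DSR and WSR. Two problems remain:
\begin{itemize}
\item Dominance is not covered. The approach outlined in~\cite{RP25} treats it
as a while-loop, and calls for the Kleene star, inductive invariants and
termination proofs.
\item A single instruction can trigger exponentially many checks.
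In fact, recognizing correct proofs is coNP-hard (Section~\ref{ssc:hurdle}).
\end{itemize}

In this work we solve both. Our system $\Dyn$ has all the structural properties
above and is checkable in polynomial time. It has no loops and no induction rule.
It can, however, cite a subproof more than once, and it can give a name to a program.
These two kinds of sharing determine its strength exactly
(Theorem~\ref{thm:strength}). For refuting CNF formulas, up to polynomial
equivalence, we obtain:
\begin{center}
\begin{tabular}{lcc}
\toprule
& programs written out & programs may be named\\
\midrule
each line cited at most once & $\ER$ & $\ER$\\
lines may be reused & $\QG_1$ & $\QG$\\
\bottomrule
\end{tabular}
\end{center}
Thus linear dominance amounts precisely to the reuse of interference-free
subproofs. The full system also simulates dominance with arbitrary preorders,
for decision problems (Corollary~\ref{cor:veripb}).

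Several ideas come from earlier work. Dynamic constraints, the context rule
and the translation of WSR are from~\cite{RP25}, which builds on dynamic
logic~\cite{FL79,BHT13}. The left column of the table parallels the fact that
tree-like $\QG_1$ is equivalent to $\ER$~\cite{Kra95}. Deriving induction by
repeated doubling goes back at least to Kraj\'{\i}\v{c}ek and Pudl\'ak~\cite{KP90}.
The closest relative of the $\QG$ entry is Skelley's theorem~\cite{Ske04} that the
Boolean program calculus of Cook and Soltys~\cite{CS99} is equivalent to $\QG$.
That calculus has arbitrary Boolean connectives over defined functions,
whereas dynamic formulas have neither negation nor disjunction.
Other recent characterizations of $\QG_1$ use implicit proofs and search
problems~\cite{PT26,FGPR26}, and we rely on one of them.

\section{Preliminaries}

A \emph{literal} is a variable, a negated variable, $\top$ or $\bot$;
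its complement is $\ov{l}$. A \emph{substitution} $\sigma$ maps literals to
literals, respects complements, fixes $\top$, and moves finitely many variables.
We set $(\sigma\circ\tau)(l)=\sigma(\tau(l))$, and we write $\sigma[x\mapsto l]$ for
$\sigma$ with the image of $x$ changed to $l$. For an assignment $I$, the
assignment $I\circ\sigma$ gives $x$ the value that $I$ gives $\sigma(x)$.

One refutation system \emph{simulates} another if refutations of CNF formulas
in the latter can be translated into the former in polynomial time.
Two systems are \emph{equivalent} if they simulate each other.

\subsection{Constraints and redundancy}

As in~\cite{RP25}, a \emph{static constraint} is a clause or a cube, and a
\emph{static formula} is a finite set of these. Literals count as both, and the
empty clause is $\bot$. The negation $\ov{C}$ and the reduct $C|_\sigma$ of a
static constraint are again static constraints, and $I\vDash C|_\sigma$ iff
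$I\circ\sigma\vDash C$. We call $C$ \emph{RUP} over $F$ if unit propagation on
$F\cup\{\ov{C}\}$ reaches a conflict.

A \emph{WSR step}~\cite{RP23} with clause $C$ and witness $\sigma$ replaces a CNF
formula $F$ by some $F'\subseteq F\cup\{C\}$ such that $D|_\sigma$ is RUP over
$F\cup\{\ov{C}\}$ for all $D\in F'$. Deletions, RUP steps and the SR steps of
DSR~\cite{BT21} are special cases. A refutation ends when $\bot$ is RUP.

The \emph{extension axiom} for a fresh variable $w$ and literals $l,m$ consists of
the clauses $\ov{w}\vee l$, $\ov{w}\vee m$ and $w\vee\ov{l}\vee\ov{m}$.
A sequence of extension axioms describes a circuit, and $\ER$ is resolution with
such axioms. WSR simulates $\ER$: resolvents are RUP, the first two clauses above
have witness $w\mapsto\bot$, and the third has witness $w\mapsto\top$.

\subsection{Dominance and quantified proofs}

The calculus $\QG$~\cite{KP90} is the dag-like sequent calculus for quantified
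Boolean formulas. Free and bound variables are kept apart.
The rules $\forall$-left and $\exists$-right quantify an instance $B(\varphi/x)$
with $\varphi$ quantifier-free. The rules $\exists$-left and $\forall$-right
quantify an instance $B(e/x)$, where the variable $e$ is absent from the conclusion.
In $\QG_1$ all formulas are $\Sigma^q_1$ or $\Pi^q_1$.
A refutation of $F$ derives the sequent $F\longrightarrow{}$.

By the \emph{dominance system} we mean the decision version of VeriPB defined
in~\cite[Section~3.1]{KT24}; we recall its rules in Section~\ref{ssc:veripb}.
\emph{Linear dominance} only allows orders that compare the values of a linear
function, such as the lexicographic order. We use three known results.

\begin{theorem}[{\cite[Theorem~4]{KT24}}]\label{thm:kt}
Linear dominance is equivalent to $\QG_1$.
\end{theorem}

\begin{theorem}[{\cite[Theorem~4.3]{FGPR26}}]\label{thm:iter}
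From a $\QG_1$ refutation of $F(\vec x)$ one can compute in polynomial time
a circuit $S(\vec x,\vec y)$ with $|\vec y|$ outputs, and $\ER$ proofs of
\[
F(\vec x)\to V(\vec x,\vec 1)
\qquad\text{and}\qquad
F(\vec x)\wedge V(\vec x,\vec y)\to V(\vec x,S(\vec x,\vec y)),
\]
where $V(\vec x,\vec y)$ says that $S(\vec x,\vec y)$ is lexicographically
smaller than $\vec y$.
\end{theorem}

The formulation in~\cite{FGPR26} is that finding a false clause of $F$ reduces to
the search problem \textsc{Iter}, provably in extended Frege. So $F$ provably implies
that the \textsc{Iter} instance has no solution, which gives the two implications
after complementing all bits. The result rests on the witnessing theorem of Buss
and Kraj\'{\i}\v{c}ek~\cite{BK94}, which is used similarly in~\cite{KT24}.

The third result concerns bounded arithmetic~\cite{Bus86}. The theory $S^i_2$
has length induction for $\Sigma^b_i$ and $\Pi^b_i$ formulas.
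The theory $U^1_2$ has set variables. It proves comprehension and induction for
bounded formulas with set parameters, and length induction for such formulas
preceded by an existential set quantifier.

\begin{theorem}\label{thm:reflection}
Let $Q$ be a refutation system checkable in polynomial time. If $S^1_2$, $S^2_2$ or
$U^1_2$ proves that formulas with $Q$-refutations are unsatisfiable, then $Q$ is
simulated by $\ER$, $\QG_1$ or $\QG$, respectively.
\end{theorem}

The first case is from~\cite{Coo75,Bus86}. The second is from~\cite{KP90}, together
with the $\forall\Sigma^b_2$-conservativity of $S^2_2$ over $T^1_2$~\cite{Bus90}.
The third is from~\cite{KTa90}. See also~\cite[Chapter~9]{Kra95}.

\subsection{Implication detection as a hurdle}\label{ssc:hurdle}

The instructions \rn{qed} and \rn{elim} of~\cite{RP25} expand all branches of a
program and run unit propagation at each leaf. Take a CNF formula $F$ over
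$x_1,\dots,x_n$, and let $\varepsilon$ branch on each $x_i$ in turn, doing nothing
on either side. Then \rn{qed} derives $\varepsilon.\bot$ from $F$ iff every total
assignment conflicts with $F$, and \rn{elim} always derives $\bot$ from
$\varepsilon.\bot$. The resulting proof term has $O(n)$ items, and it is correct
iff $F$ is unsatisfiable.

Checking those proof terms is therefore coNP-hard, and their size cannot be
meaningfully compared with that of dominance proofs. We avoid this by recording
every unfolding of a program in the proof.

\section{A dynamic proof system with reusable lines}

In this section we define $\Dyn$, state our two main theorems, and derive
the algebraic laws used in the simulations.

\subsection{Programs and dynamic formulas}

A \emph{program} is a list of items, executed from left to right.
The empty program is written $1$. Each item is a relation on assignments:
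\begin{itemize}
\item (\emph{Assignment}) $\asg{\sigma}$ leads from $I$ to $I\circ\sigma$.
\item (\emph{Test}) For a static constraint $T$, the item $T\tst$ leads from $I$ to
$I$ if $I\vDash T$, and nowhere otherwise.
\item (\emph{Choice}) $\varepsilon+\delta$ is the union of the programs
$\varepsilon$ and $\delta$.
\item (\emph{Name}) $P_i$ behaves as $\varepsilon_i$, given a table of definitions
$P_i:=\varepsilon_i$ in which $\varepsilon_i$ only mentions names $P_j$ with $j<i$.
\end{itemize}
Without names these are the programs of~\cite{RP25}, whose branches can be written as
$T\tst\,\varepsilon+\ov{T}\tst\,\delta$. We write $0$ for $\bot\tst$, and $F\tst$ for
the list of tests of all members of a static formula $F$.

A \emph{dynamic constraint} has the form $\varepsilon.C$ with $C$ static, or the form
$\varepsilon.\hole$. The \emph{hole} $\hole$ stands for an arbitrary set $X$ of
assignments. The constraint holds at $I$ if every assignment to which $\varepsilon$
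leads from $I$ satisfies $C$, or lies in $X$, respectively. We identify $1.C$ with $C$.
The constraint $\delta.\varPhi$ is obtained by prefixing $\delta$ to the program of
$\varPhi$. Holes are filled by $(\varepsilon.\hole)[\varPhi]=\varepsilon.\varPhi$ and
$(\varepsilon.C)[\varPhi]=\varepsilon.C$.

A \emph{dynamic formula} is a finite set of dynamic constraints, read as a
conjunction; the operations above apply elementwise. It is \emph{plain} if it has
no names or holes. We write $\varGamma\vDash\varDelta$ if, for every $X$, each
assignment satisfying $\varGamma$ satisfies $\varDelta$.

\subsection{Proofs for dynamic formulas}

A \emph{proof} consists of a table of definitions and a list of \emph{lines}
$\varGamma\vdash\varDelta$. Each line is an axiom, or follows by a rule from earlier
lines that it \emph{cites}. It is annotated with the axiom or rule and its parameters.
Commas denote unions, so both sides of a line are conjunctions, and $\both$ stands
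for two lines. The axioms are:\footnote{The reduct of a test printed in the
preprint~\cite{RP25} drops the substitution. It has to be kept, as the constraint
$\asg{x\mapsto\bot}\top\tst.x$ shows.}
\[
\begin{array}{ll}
\rn{id} & \varGamma\vdash\varGamma\\[.4ex]
\rn{rup} & F\vdash C\quad\text{if $C$ is RUP over the static formula $F$}\\[.4ex]
\rn{bot} & \bot\vdash\varPhi\\[.4ex]
\rn{test} & \varPhi\vdash T\tst.\varPhi\qquad\qquad \vdash T\tst.T\\[.4ex]
\rn{split} & T\tst.\varPhi,\ \ov{T}\tst.\varPhi\vdash\varPhi\\[.4ex]
\rn{choice} & (\varepsilon+\delta).\varPhi\both\varepsilon.\varPhi,\ \delta.\varPhi\\[.4ex]
\rn{name} & P_i.\varPhi\both\varepsilon_i.\varPhi\\[.4ex]
\rn{red} & \asg{\sigma}.C\both C|_\sigma\qquad
  \asg{\sigma}\asg{\tau}.\varPhi\both\asg{\sigma\circ\tau}.\varPhi\qquad
  \asg{\sigma}T\tst.\varPhi\both(T|_\sigma)\tst\asg{\sigma}.\varPhi\\[.4ex]
\rn{keep} & x\tst\asg{x\mapsto\top}.\varPhi\both x\tst.\varPhi\qquad
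  \ov{x}\tst\asg{x\mapsto\bot}.\varPhi\both\ov{x}\tst.\varPhi
\end{array}
\]
There are four rules:
\begin{itemize}
\item \rn{wk}: from $\varGamma\vdash\varDelta$ infer $\varGamma'\vdash\varDelta'$,
where $\varGamma\subseteq\varGamma'$ and $\varDelta'\subseteq\varDelta$.
\item \rn{lem}: from $\varGamma\vdash\varTheta$ and $\varGamma'\vdash\varDelta$ infer
$\varGamma\cup(\varGamma'\setminus\varTheta)\vdash\varTheta\cup\varDelta$.
\item \rn{ctx}: from $\varGamma\vdash\varDelta$ infer
$\varepsilon.\varGamma\vdash\varepsilon.\varDelta$.
\item \rn{fill}: from $\varGamma\vdash\varDelta$ infer
$\varGamma[\varPhi]\vdash\varDelta[\varPhi]$.
\end{itemize}
For plain $\varGamma$ and $\varDelta$, we write $\pi\colon\varGamma\vdash\varDelta$ if
the last line $\varGamma_0\vdash\varDelta_0$ of $\pi$ has
$\varGamma_0\subseteq\varGamma$ and $\varDelta\subseteq\varDelta_0$.
A \emph{refutation} of $F$ is a proof $\pi\colon F\vdash\bot$.
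A proof is \emph{tree-like} if each line is cited at most once, and \emph{name-free}
if its table is empty. We will mostly leave \rn{id}, \rn{wk} and \rn{lem} implicit.

\begin{lemma}\label{lem:cases}
The following have tree-like derivations of polynomial size that cite each
hypothesis once.
\begin{enumerate}
\item (Deduction) From $\varGamma,T\vdash\varPhi$ infer $\varGamma\vdash T\tst.\varPhi$.
\item (Detachment) $T,\ T\tst.\varPhi\vdash\varPhi$.
\item (Cases) From $\varGamma,T\vdash\varPhi$ and $\varGamma,\ov{T}\vdash\varPhi$ infer
$\varGamma\vdash\varPhi$. From $\varGamma,l_i\vdash\varPhi$ for $1\le i\le k$ infer
$\varGamma,\ l_1\vee\dots\vee l_k\vdash\varPhi$.
\end{enumerate}
\end{lemma}
\begin{proof}
For deduction, apply \rn{ctx} with $T\tst$ and obtain the premises by \rn{test}.
For detachment, \rn{rup} and \rn{bot} give $T,\ov{T}\vdash\varPhi$, hence
$T\vdash\ov{T}\tst.\varPhi$, and \rn{split} applies.
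The first form of cases is deduction followed by \rn{split}.
For the second, distinguish cases on $l_1,\dots,l_k$ in turn.
The branch where all of them are false is closed by \rn{rup} and \rn{bot}.
\end{proof}

Our first theorem recovers the four properties established in~\cite{RP25},
and adds completeness and efficient checking.

\begin{theorem}\label{thm:structure}
The following hold for plain premises and goals. They also hold within the
tree-like and the name-free fragments.
\begin{enumerate}
\item (Checking) Whether $\pi\colon\varGamma\vdash\varDelta$ is decidable in
polynomial time.
\item (Soundness and completeness) $\varGamma\vDash\varDelta$ iff
$\pi\colon\varGamma\vdash\varDelta$ for some $\pi$.
\item (Non-interference) If $\pi\colon\varGamma\vdash\varDelta$ and
$\varGamma\subseteq\varGamma'$, then $\pi\colon\varGamma'\vdash\varDelta$.
\item (Compositionality) Let $\pi_i\colon\varGamma_i\vdash\varDelta_i$ for
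$1\le i\le n$, with their names chosen disjoint. Their concatenation, followed by
fewer than $2n$ lines, derives $\bigcup_i\varDelta_i$ from
$\bigcup_i(\varGamma_i\setminus\bigcup_{j<i}\varDelta_j)$.
\item (Implicational soundness) Let $\pi\colon\varGamma\vdash\varDelta$.
Every line of $\pi$ is a valid entailment. If a path of citations joins the last line
to a line $\varGamma'\vdash\varTheta$, then $\varGamma\vDash\varTheta^*$, where
${}^*$ applies the \rn{ctx} and \rn{fill} operations on that path.
\end{enumerate}
\end{theorem}
\begin{proof}
A line is checked by syntactic operations and at most one unit propagation, and names
are never expanded recursively. This gives (1). Item (3) is immediate.
For (4), weaken the last lines to $\varGamma_i\vdash\varDelta_i$ and apply \rn{lem}
$n-1$ times.

The axioms are valid by the semantics of items, and \rn{wk} and \rn{lem} preserve
validity. For \rn{ctx}, use the hypothesis at each assignment reached by
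$\varepsilon$. For \rn{fill}, use it with $X$ the set of models of $\varPhi$.
So all lines are valid, which gives soundness.
For the rest of (5), we show $\varGamma\vDash\varGamma'^*$ along the path, starting
from the last line. The only new premises appear in the second hypothesis of
\rn{lem}, and these follow from the validity of its first hypothesis.
Since $\varGamma'^*\vDash\varTheta^*$, the claim follows.

For completeness, size is irrelevant, so we may unfold proofs into trees.
Static entailments are derived by cases on all variables, with \rn{rup} at the leaves.
It then suffices to find, for each name-free $\varepsilon$ and static $F$, a static
$F'$ with $\varepsilon.F\both F'$ derivable. We use induction on $\varepsilon$.
Lists are handled from right to left using \rn{ctx}, assignments by \rn{red}, and
choices by \rn{choice}. For a test, let $F'$ be a CNF formula equivalent to $T\to F$.
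Deduction turns $F',T\vdash F$ into $F'\vdash T\tst.F$. Conversely,
$T,T\tst.F\vdash F'$ and $\ov{T}\vdash F'$ give $T\tst.F\vdash F'$ by cases.
\end{proof}

The main result of this work is the following classification, which we prove in
Section~\ref{sec:strength}.

\begin{theorem}\label{thm:strength}
As refutation systems for CNF formulas:
\begin{enumerate}
\item Tree-like $\Dyn$, with or without names, is equivalent to $\ER$,
and simulates DSR and WSR.
\item Name-free $\Dyn$ is equivalent to $\QG_1$, and hence to linear dominance.
\item $\Dyn$ is equivalent to $\QG$.
\end{enumerate}
\end{theorem}

\subsection{Calculating with programs}

We write $\varepsilon\le\delta$ for the line $\delta.\hole\vdash\varepsilon.\hole$.
It says that every transition of $\varepsilon$ is a transition of $\delta$, and
\rn{fill} turns it into $\delta.\varPhi\vdash\varepsilon.\varPhi$ for any $\varPhi$.
We write $\varepsilon\approx\delta$ for both inequalities. This lets us use the
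star-free laws of Kleene algebra with tests and assignments~\cite{Koz97,GKM14}.

From now on, saying that a line \emph{can be derived} from others means that any proof
containing those lines can be extended to contain it, in time polynomial in the size
of the lines involved. The existing proof is cited, never copied.

\begin{lemma}\label{lem:laws}
All instances of the following can be derived without introducing names.
\begin{enumerate}
\item $\le$ is a preorder compatible with concatenation, $\varepsilon+\delta$ is a least
upper bound, concatenation distributes over $+$ on both sides, $0\le\varepsilon$,
and $0\varepsilon\approx\varepsilon0\approx0$.
\item From a static line $F\vdash F'$ infer $F\tst\le F'\tst$. In particular, tests
commute, $T\tst\le1\approx\top\tst$ and $T\tst\ov{T}\tst\approx0$.
Moreover, $T\tst+\ov{T}\tst\approx1$.
\item $\asg{\sigma}\asg{\tau}\approx\asg{\sigma\circ\tau}$,\quad
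$\asg{\sigma}T\tst\approx(T|_\sigma)\tst\asg{\sigma}$,\quad
$x\tst\asg{x\mapsto\top}\approx x\tst$,\quad
$\ov{x}\tst\asg{x\mapsto\bot}\approx\ov{x}\tst$.
\item If $\sigma(x)=l$, then
$l\tst\asg{\sigma}\approx l\tst\asg{\sigma[x\mapsto\top]}$ and
$\ov{l}\tst\asg{\sigma}\approx\ov{l}\tst\asg{\sigma[x\mapsto\bot]}$.
\item Let $\varepsilon$ be name-free, with $x$ occurring in none of its tests and on
neither side of any non-identical mapping in its assignments. Then $\varepsilon$
commutes with $x\tst$, $\ov{x}\tst$, $\asg{x\mapsto\top}$ and $\asg{x\mapsto\bot}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We multiply an inequality on the left by \rn{ctx}, and on the right by \rn{fill}.
The laws for $+$ come from \rn{choice}, followed by \rn{ctx} for a factor on the left.
Deduction applied to \rn{bot} gives $\vdash0.\varPhi$, and \rn{ctx} then gives
$\vdash\varepsilon0.\varPhi$. These yield the laws for $0$.

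(2) Detachment gives $F'\tst.\hole,F\vdash\hole$, and deduction gives
$F\tst\le F'\tst$. The last law follows from \rn{test}, \rn{split} and \rn{choice}.

(3) These are axioms.

(4) By (3), $l\tst\asg{\sigma}\approx\asg{\sigma}x\tst
\approx\asg{\sigma}x\tst\asg{x\mapsto\top}
\approx l\tst\asg{\sigma}\asg{x\mapsto\top}
\approx l\tst\asg{\sigma[x\mapsto\top]}$. The other law is symmetric.

(5) For a single test or assignment use (2) and (3). Lists and choices follow by
induction, using (1).
\end{proof}

\section{Short, interference-free proofs beyond redundancy}\label{sec:strength}

We first simulate WSR, $\QG_1$ and $\QG$ in the respective fragments.
Then we prove the converse simulations, and finally we return to VeriPB.

\subsection{Redundancy needs no reuse}

The translation from~\cite{RP25} carries over to our rules.

\begin{proposition}\label{prop:wsr}
Tree-like, name-free $\Dyn$ simulates WSR, and hence DSR and $\ER$.
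\end{proposition}
\begin{proof}
We work backwards from the last formula, which is refuted by \rn{rup}.
Consider a step from $F$ to $F'$ with clause $C$ and witness $\sigma$, and let
$\varepsilon=\ov{C}\tst\asg{\sigma}+C\tst$. For each $D\in F'$ we have $F,C\vdash D$,
and $F,\ov{C}\vdash\asg{\sigma}.D$ by \rn{rup} and \rn{red}.
Deduction and \rn{choice} give $F\vdash\varepsilon.F'$.
A single use of \rn{ctx} on the line $F'\vdash\bot$ gives
$\varepsilon.F'\vdash\varepsilon.\bot$.
Finally, $\varepsilon.\bot$ yields $C\tst.\bot$ and $\ov{C}\tst\asg{\sigma}.\bot$.
The latter yields $\ov{C}\tst.\bot$ by \rn{red} and \rn{ctx}, and \rn{split} gives
$\bot$. Each step adds a tree of polynomial size.
\end{proof}

Consequently, an $\ER$ proof that a CNF formula $K$ implies a clause $C$ translates
into a name-free proof of $K\vdash C$: derive $K,\ov{C}\vdash\bot$ and distinguish
cases on $C$.

\subsection{Reuse yields dominance}

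Fix variables $z_1,\dots,z_n$, with $z_n$ the most significant, and define
\[
r_j=\asg{z_j\mapsto\bot},\qquad h_j=r_j+\asg{z_j\mapsto\top},\qquad
\eta_j=h_j\cdots h_1,\qquad \theta_j=z_j\tst\,r_j\,\eta_{j-1},
\]
where $\eta_0=1$. The program $\theta_j$ lowers $z_j$ from true to false and sets the
less significant variables arbitrarily. Together, the $\theta_j$ lead to all
lexicographically smaller assignments. The next lemma therefore derives induction
along an order of length $2^n$.

\begin{lemma}\label{lem:induction}
From $\theta_1.\varPhi,\dots,\theta_n.\varPhi\vdash\varPhi$ one can derive
$\vdash\varPhi$ without introducing names.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:laws} we have $r_jh_j\approx h_jh_j\approx h_j$ and
$1\approx\ov{z_j}\tst\,r_j+z_j\tst\asg{z_j\mapsto\top}\le h_j$, and the programs
$h_i$, $r_i$ and $z_i\tst$ commute with $h_j$ for $i\ne j$.
Hence $\eta_j\eta_j\approx\eta_j$, and $\theta_i\le\eta_i\le\eta_j$ for $i\le j$.
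Together with $r_j\,z_j\tst\approx0$, this gives
\begin{equation}\label{eq:theta}
\theta_k\theta_k\approx0,\qquad\qquad
\theta_k\theta_j\le\eta_{j-1}\theta_j\approx\theta_j\quad\text{for }k<j.
\end{equation}

Let $\varGamma_k=\{\theta_j.\varPhi: k<j\le n\}$. We derive
$\varGamma_k\vdash\varPhi$ for $k=0,\dots,n$. The line for $k=0$ is given.
Suppose we have the line $\varGamma_{k-1}\vdash\varPhi$. Then \rn{ctx} gives
$\theta_k.\varGamma_{k-1}\vdash\theta_k.\varPhi$, and \eqref{eq:theta} gives
$\varGamma_k\vdash\theta_k.\varGamma_{k-1}$. Thus $\varGamma_k\vdash\theta_k.\varPhi$.
Since $\varGamma_{k-1}=\varGamma_k\cup\{\theta_k.\varPhi\}$, citing
$\varGamma_{k-1}\vdash\varPhi$ a second time gives $\varGamma_k\vdash\varPhi$.
Each stage adds polynomially many lines of polynomial size, and $\varGamma_n$ is empty.
\end{proof}

Unfolded into a tree, this derivation would contain $2^n$ copies of its hypothesis.
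That is where the iterations of the while-loop have gone. To apply the lemma we also
need to discharge extension axioms in the presence of dynamic premises.

\begin{lemma}\label{lem:extension}
Let $\varGamma$ be plain, and let $E$ be a sequence of extension axioms for variables
that do not occur in $\varGamma$. From $\varGamma,E\vdash\bot$ one can derive
$\varGamma\vdash\bot$ without introducing names.
\end{lemma}
\begin{proof}
We remove the axioms in reverse order, so assume that $E$ defines a single variable $w$
as $l\wedge m$. Let $a=\asg{w\mapsto c}$ with $c\in\{\bot,\top\}$.
For $\varepsilon.C\in\varGamma$, we get $\varepsilon.C\vdash\varepsilon a.C$ by \rn{red}
and \rn{ctx}, and $\varepsilon a\approx a\varepsilon$ by Lemma~\ref{lem:laws}(5).
So $\varGamma\vdash a.\varGamma$. Applying \rn{ctx} with $a$ to the hypothesis, and then
\rn{red}, gives $\varGamma,E|_{w\mapsto c}\vdash\bot$.
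The clauses of $E|_{w\mapsto\top}$ are RUP over $l\wedge m$, and those of
$E|_{w\mapsto\bot}$ are RUP over $\ov{l}\vee\ov{m}$. We conclude by cases.
\end{proof}

For a substitution $\omega$ that moves only $z_1,\dots,z_n$, let $L_j$ be the CNF formula
\[
\{z_j,\ \ov{\omega(z_j)}\}\ \cup\
\{\ov{z_i}\vee\omega(z_i),\ z_i\vee\ov{\omega(z_i)} : j<i\le n\}.
\]
It says that $\omega$ decreases the current assignment, with first difference at $z_j$.

\begin{lemma}\label{lem:descent}
Let $K$ be a CNF formula over $z_1,\dots,z_n$, let $E$ be a sequence of extension axioms
for further variables, and let $d_1,\dots,d_n$ be literals. From the lines
\[
K,E\vdash K|_\omega,\qquad K,E\vdash d_1\vee\dots\vee d_n,\qquad
K,E,d_j\vdash L_j\quad(1\le j\le n)
\]
one can derive $K\vdash\bot$ without introducing names.
\end{lemma}
\begin{proof}
We first derive
\begin{equation}\label{eq:step}
L_j\tst\asg{\omega}\le\theta_j.
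\end{equation}
Let $i>j$ and $l=\omega(z_i)$, and let $\sigma$ be any substitution with
$\sigma(z_i)=l$. We have
$L_j\tst\approx L_j\tst(z_i\tst\,l\tst+\ov{z_i}\tst\,\ov{l}\tst)$.
By Lemma~\ref{lem:laws}(4), after the first summand both $\asg{\sigma}$ and
$\asg{\sigma[z_i\mapsto z_i]}$ can be replaced by $\asg{\sigma[z_i\mapsto\top]}$.
After the second, both can be replaced by $\asg{\sigma[z_i\mapsto\bot]}$.
Hence $L_j\tst\asg{\sigma}\approx L_j\tst\asg{\sigma[z_i\mapsto z_i]}$.
We apply this for each $i>j$, and then apply Lemma~\ref{lem:laws}(4) to $z_j$.
The result is $L_j\tst\asg{\omega}\approx L_j\tst\asg{\omega_j}$, where $\omega_j$ moves
only $z_1,\dots,z_j$ and $\omega_j(z_j)=\bot$. Furthermore,
\[
\asg{\omega_j}\le\asg{\omega_j}\,\eta_{j-1}
\approx\asg{\omega_j}\,r_{j-1}\cdots r_1\,\eta_{j-1}
\approx r_j\,r_{j-1}\cdots r_1\,\eta_{j-1}\approx r_j\,\eta_{j-1}.
\]
Since $L_j\tst\le z_j\tst$, we obtain~\eqref{eq:step}.

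Now let $\varPhi=K\tst.\bot$ and
$\varGamma=K\cup\{\theta_1.\varPhi,\dots,\theta_n.\varPhi\}$.
From $\varGamma,E,d_j$ we obtain $L_j$, and therefore $\asg{\omega}.\varPhi$
by~\eqref{eq:step} and detachment. We also obtain $K|_\omega$, and therefore
$\asg{\omega}.K$. Detachment gives $K,\varPhi\vdash\bot$, so \rn{ctx} and \rn{red} give
$\asg{\omega}.K,\asg{\omega}.\varPhi\vdash\bot$.
Thus $\varGamma,E,d_j\vdash\bot$ for each $j$, and $\varGamma,E\vdash\bot$ by cases.
Lemma~\ref{lem:extension} gives $\varGamma\vdash\bot$, which deduction turns into
$\theta_1.\varPhi,\dots,\theta_n.\varPhi\vdash\varPhi$.
Lemma~\ref{lem:induction} gives $\vdash\varPhi$, and so $K\vdash\bot$.
\end{proof}

This lemma handles a clausal, lexicographic dominance step directly. Such a step adds a
clause $C$ to $K$ by proving the three hypotheses under the extra premise $\ov{C}$.
The remainder of the refutation supplies the line $K,C\vdash\bot$, hence
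$K\vdash\ov{C}$, which removes that premise.

\begin{proposition}\label{prop:g1}
Name-free $\Dyn$ simulates $\QG_1$.
\end{proposition}
\begin{proof}
Take $S$ and $V$ from Theorem~\ref{thm:iter}. Let $E_0$ be extension axioms, with gate
variables $\vec u$, that compute literals $\vec y\,'$ for $S(\vec x,\vec y)$ and a
literal $v$ for $V(\vec x,\vec y)$. We compute $v$ as a disjunction with one gate per
position of $\vec y$, which says that $\vec y$ is true and $\vec y\,'$ is false
there, and that they agree on all more significant positions.

Let $K=F\cup E_0\cup\{v\}$. List $\vec x,\vec u,\vec y$ as $z_1,\dots,z_n$, with
$\vec y$ most significant. If $z_j$ belongs to $\vec y$, let $d_j$ be the gate for
that position; otherwise let $d_j=\bot$. Let $\omega$ map $\vec y$ to $\vec y\,'$ and
$\vec u$ to fresh variables. Then $E=E_0|_\omega$ is a sequence of extension axioms for
those variables, and $K|_\omega=F\cup E\cup\{\omega(v)\}$.

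The literal $\omega(v)$ computes $V(\vec x,S(\vec x,\vec y))$. So the second $\ER$ proof
of Theorem~\ref{thm:iter} gives $K,E\vdash K|_\omega$ through
Proposition~\ref{prop:wsr}. The other hypotheses of Lemma~\ref{lem:descent} have short
resolution proofs from the gates computing $v$. Hence $K\vdash\bot$.

Let $E_1$ be extension axioms defining each variable of $\vec y$ as $\top\wedge\top$.
The first $\ER$ proof gives $F,E_1,E_0\vdash v$, and so $F,E_1,E_0\vdash\bot$.
Lemma~\ref{lem:extension} gives $F\vdash\bot$.
\end{proof}

\subsection{Names yield quantifiers}

We will represent a quantified formula by a program that restores the initial assignment
if the formula is true, and blocks otherwise. A \emph{guard} is a program $p$ together
with a \emph{complement} $\tilde p$ for which we have derived
\[
p+\tilde p\approx1,\qquad p\tilde p\approx\tilde pp\approx0.
\]
Tests are guards, and $p\le1$ for every guard. As in any idempotent semiring,
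guards obey the laws of Boolean algebra. Indeed, $p\approx p(p+\tilde p)\approx pp$.
Guards commute, because $qp\approx(p+\tilde p)qp\le pq+\tilde pp\approx pq$.
The product $pq$ has complement $\tilde p+\tilde q$, because
$1\approx pq+p\tilde q+\tilde p\le pq+\tilde p+\tilde q\le1$ and both products of $pq$
with $\tilde p+\tilde q$ vanish. Dually, $p+q$ has complement $\tilde p\tilde q$.
Absorption and distributivity follow from Lemma~\ref{lem:laws}.

For a variable $x$ and $c\in\{\bot,\top\}$, write $a_c=\asg{x\mapsto c}$,
$t_\top=x\tst$ and $t_\bot=\ov{x}\tst$. Then
\begin{equation}\label{eq:bit}
a_ba_c\approx a_c,\qquad a_ct_c\approx a_c,\qquad a_ct_{\ov{c}}\approx0,\qquad
t_ca_c\approx t_c.
\end{equation}
The following program runs $p$ with $x$ set to $c$, and then restores $x$:
\[
p^{x:=c}=t_\bot\,a_c\,p\,a_\bot+t_\top\,a_c\,p\,a_\top.
\]

\begin{lemma}\label{lem:local}
The following can be derived for guards $p,q$ and constants $c,d$.
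\begin{enumerate}
\item The operation $p\mapsto p^{x:=c}$ preserves $\approx$, $0$, $1$, sums and products.
In particular, $p^{x:=c}$ is a guard with complement $\tilde p^{\,x:=c}$.
\item $(l\tst)^{x:=c}\approx(l|_{x\mapsto c})\tst$ for every literal $l$.
\item $(p^{x:=d})^{x:=c}\approx p^{x:=d}$, and
$(p^{y:=d})^{x:=c}\approx(p^{x:=c})^{y:=d}$ for $y\ne x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Preservation of $\approx$, $0$ and sums follows from Lemma~\ref{lem:laws}(1).
By~\eqref{eq:bit}, $1^{x:=c}\approx\sum_bt_ba_b\approx\sum_bt_b\approx1$.
Since the guards $p$ and $t_c$ commute, $a_cp\approx a_ct_cp\approx a_cpt_c$.
Hence $a_cpa_c\approx a_cpt_ca_c\approx a_cpt_c\approx a_cp$, and so
\[
p^{x:=c}q^{x:=c}\approx\sum_{b,b'}t_ba_cp\,a_bt_{b'}a_c\,qa_{b'}
\approx\sum_bt_ba_cp\,a_c\,qa_b\approx(pq)^{x:=c}.
\]
(2) The left side is
$\sum_bt_ba_c\,l\tst\,a_b\approx(l|_{x\mapsto c})\tst\sum_bt_ba_b$, and the last sum is
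$\approx1$.

(3) By~\eqref{eq:bit}, $a_c\,p^{x:=d}a_b\approx a_d\,p\,a_b$, which gives the first law.
For the second, distribute both sides into four summands. These match because tests and
assignments on $x$ commute with those on $y$.
\end{proof}

For each quantified formula $A$ that we need, we introduce two names $p_A$ and
$\tilde p_A$, defined as follows. Bound variables are treated as ordinary variables.
\[
\begin{array}{c@{\qquad}c@{\qquad}c}
\toprule
A & p_A & \tilde p_A\\
\midrule
\text{variable or constant }l & l\tst & \ov{l}\tst\\
\neg B & \tilde p_B & p_B\\
B\wedge B' & p_B\,p_{B'} & \tilde p_B+\tilde p_{B'}\\
B\vee B' & p_B+p_{B'} & \tilde p_B\,\tilde p_{B'}\\
\forall xB & p_B^{x:=\bot}\,p_B^{x:=\top} & \tilde p_B^{\,x:=\bot}+\tilde p_B^{\,x:=\top}\\
\exists xB & p_B^{x:=\bot}+p_B^{x:=\top} & \tilde p_B^{\,x:=\bot}\,\tilde p_B^{\,x:=\top}\\
\bottomrule
\end{array}
\]
Each definition has a bounded number of items. Using the Boolean laws and
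Lemma~\ref{lem:local}(1) once per subformula, we derive that $p_A$ is a guard with
complement $\tilde p_A$.

\begin{lemma}\label{lem:subst}
The following can be derived in time polynomial in the size of the formulas.
\begin{enumerate}
\item $p_A^{x:=c}\approx p_{A(c/x)}$ and $\tilde p_A^{\,x:=c}\approx\tilde p_{A(c/x)}$.
\item $p_{\forall xA}\le p_{A(\varphi/x)}\le p_{\exists xA}$, if $\varphi$ is
quantifier-free and none of its variables is quantified in $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We use induction on $A$, with $x$ and $c$ fixed. Atoms are covered by
Lemma~\ref{lem:local}(2), and connectives by Lemma~\ref{lem:local}(1).
For a quantifier with variable $y$ and body $B$, distribute the operation over the sum
or product and use Lemma~\ref{lem:local}(3). If $y=x$, the operation disappears, and
$A(c/x)=A$. Otherwise
$(p_B^{y:=d})^{x:=c}\approx(p_B^{x:=c})^{y:=d}\approx p_{B(c/x)}^{y:=d}$,
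and likewise for $\tilde p_B$.

(2) By induction on $A$ we derive
\[
p_\varphi\,p_{A(\varphi/x)}\approx p_\varphi\,p_{A(\top/x)},\qquad
\tilde p_\varphi\,p_{A(\varphi/x)}\approx\tilde p_\varphi\,p_{A(\bot/x)}.
\]
These are trivial if $x$ is not free in $A$. For $A=x$ and for connectives they follow
from the Boolean laws. For a quantifier on $y\ne x$, apply both operations
$(\cdot)^{y:=d}$ to the equations for the body. They preserve products, and they fix
$p_\varphi$ and $\tilde p_\varphi$ by (1). Adding or multiplying the results completes
the induction. Thus
$p_{A(\varphi/x)}\approx p_\varphi p_{A(\top/x)}+\tilde p_\varphi p_{A(\bot/x)}$.
This lies between the product and the sum of $p_{A(\bot/x)}$ and $p_{A(\top/x)}$,
which by (1) are $p_{\forall xA}$ and $p_{\exists xA}$.

Both inductions use a bounded number of laws per subformula, since the lines for
a subformula are derived once and then cited.
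\end{proof}

\begin{proposition}\label{prop:g}
$\Dyn$ simulates $\QG$.
\end{proposition}
\begin{proof}
For each sequent $A_1,\dots,A_m\longrightarrow B_1,\dots,B_k$ of the refutation,
in order, we derive
\[
p_{A_1}\cdots p_{A_m}\,\tilde p_{B_1}\cdots\tilde p_{B_k}\approx0.
\]
Let $g$ be the product of the guards for the side formulas of an inference.
Initial sequents, structural rules and rules for connectives follow from the Boolean
laws and the definitions. For a cut on $A$, we have
$g\approx gp_A+g\tilde p_A\approx0$. The rules $\forall$-left and $\exists$-right follow
from Lemma~\ref{lem:subst}(2), taking complements for the latter.

For $\exists$-left we are given $p_{B(e/x)}\,g\approx0$, where $e$ occurs neither in $B$
nor in the side formulas. Applying $(\cdot)^{e:=c}$ and Lemma~\ref{lem:subst}(1) gives
$p_{B(c/x)}\,g\approx0$ for both constants $c$. Their sum is
$p_{\exists xB}\,g\approx0$. The rule $\forall$-right is the same with $\tilde p$ in
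place of $p$. Each inference needs polynomially many names and lines.

The last sequent gives $p_F\approx0$. For a clause $C=l_1\vee\dots\vee l_k$,
Lemma~\ref{lem:laws}(2) gives $C\tst\,\ov{l_1}\tst\cdots\ov{l_k}\tst\approx0$, and so
$C\tst\le p_C$. Hence $F\tst\le p_F\approx0$. This gives $\vdash F\tst.\bot$, and
detachment gives $F\vdash\bot$.
\end{proof}

\subsection{Matching upper bounds}

Named programs can have exponentially long executions. Nevertheless, names do not help
tree-like refutations, because such a refutation only ever builds short executions.

\begin{proposition}\label{prop:uppertree}
$\ER$ simulates tree-like $\Dyn$.
\end{proposition}
\begin{proof}
A \emph{flat refutation} of $F$ is a table of definitions with an annotated list
$\varPhi_1,\dots,\varPhi_m=\bot$ of hole-free constraints. Each entry belongs to $F$, or
belongs to $\varepsilon.\varDelta$ for some program $\varepsilon$ and axiom
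$\varGamma\vdash\varDelta$ such that all of $\varepsilon.\varGamma$ occurs earlier.

We first flatten a tree-like refutation. Given a line $\varGamma\vdash\varDelta$,
a program $\varepsilon$ and a hole-free $\varPsi$, we recursively extend any list
containing $\varepsilon.\varGamma[\varPsi]$ to one containing
$\varepsilon.\varDelta[\varPsi]$:
\begin{itemize}
\item For an axiom, append $\varepsilon.\varDelta[\varPsi]$. This is allowed because the
axioms are closed under filling holes.
\item For \rn{wk} and \rn{lem}, process the cited lines in order.
\item For \rn{ctx} with $\delta$, process the cited line with $\varepsilon\delta$ and
$\varPsi$.
\item For \rn{fill} with $\varPhi$, process the cited line with $\varepsilon$ and
$\varPhi[\varPsi]$.
\end{itemize}
We start at the last line with the list $F$, $\varepsilon=1$ and $\varPsi=\bot$,
and we cut the result off at $\bot$. Each line is visited at most once, and
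$\varepsilon$ and $\varPsi$ are concatenations of annotations along one branch.
So flattening takes polynomial time.

By Theorem~\ref{thm:reflection}, it remains to prove in $S^1_2$ that flat refutations
are sound. Assignments are restricted to the variables that occur.
A \emph{run} of a program repeatedly processes its first item until none is left.
A step executes an assignment, passes a true test, replaces a choice by one of its sides,
or replaces a name by its definition. A run with $k$ steps has size polynomial in $k$
and the refutation. A run of $\varepsilon$ \emph{violates} $\varepsilon.C$ if its final
assignment falsifies $C$.

Consider an axiom $\varGamma\vdash\varDelta$ and a run from $I$, with $k$ steps, that
violates a member of $\varepsilon.\varDelta$. We claim that a run from $I$ with at most
$k+1$ steps violates a member of $\varepsilon.\varGamma$. We edit the run at the point
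where $\varepsilon$ has been consumed:
\begin{itemize}
\item For \rn{id} and \rn{rup}, keep it; $S^1_2$ proves unit propagation sound.
For \rn{bot}, truncate it.
\item For the first \rn{test} axiom, delete the test. The second has no violating run.
For \rn{split}, insert whichever test is true.
\item For \rn{choice}, \rn{name}, \rn{keep} and the first \rn{red} axiom, insert or
delete one step. For the other \rn{red} axioms, split one step, merge two, or exchange two.
\end{itemize}
Now suppose $I\vDash F$. By $\Sigma^b_1$ length induction on $k\le m$, some $\varPhi_j$
with $1\le j\le m-k$ is violated by a run from $I$ with at most $k$ steps.
For $k=0$, the empty run violates $\bot$. In the inductive step, $\varPhi_j\notin F$
because $I\vDash F$, so the claim applies. The case $k=m$ is a contradiction.
\end{proof}

\begin{proposition}\label{prop:upperdag}
$\QG_1$ simulates name-free $\Dyn$, and $\QG$ simulates $\Dyn$.
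\end{proposition}
\begin{proof}
We prove soundness in $S^2_2$ and $U^1_2$, respectively, and apply
Theorem~\ref{thm:reflection}. To avoid quantifying over sets, we only interpret the hole
as the set of all assignments, or as the set $X_J$ of all assignments other than some
$J$. Call a line \emph{correct} if it holds at every assignment under each of these
interpretations.

A run of a name-free program has at most as many steps as the program has symbols.
So the transition relation is $\Sigma^b_1$, satisfaction is $\Pi^b_1$, and correctness
is $\Pi^b_2$. The axioms are correct by the edits of runs listed above.
The rules \rn{wk}, \rn{lem} and \rn{ctx} preserve correctness separately for each
interpretation; for \rn{ctx} we split and concatenate runs.

For \rn{fill}, let $\varGamma\vdash\varDelta$ be correct. Fix an interpretation, and
suppose that $I$ falsifies $\varPsi[\varPhi]$ for some $\varPsi\in\varDelta$.
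We must find a member of $\varGamma[\varPhi]$ that is false at $I$.
If $\varPsi$ has no hole, use the hypothesis with the set of all assignments.
It yields a false member of $\varGamma$, which has no hole and so belongs to
$\varGamma[\varPhi]$. If $\varPsi=\varepsilon.\hole$, then $\varepsilon$ leads from $I$ to
some $J$ that falsifies $\varPhi$, and we use the hypothesis with $X_J$.
The false member of $\varGamma$ either has no hole, or is $\delta.\hole$ with $\delta$
leading from $I$ to $J$. In the latter case $I$ falsifies $\delta.\varPhi$.

By $\Pi^b_2$ length induction all lines are correct, and so the refuted formula is
unsatisfiable. This settles the name-free case.

With names, we use a set $R$ of triples, and let a run pass the name $P_i$ in a single
step from $I$ to $J$ whenever $(i,I,J)\in R$. Runs are short again, so the transition
relation is a bounded formula in $R$. By length induction on $k$, the theory $U^1_2$
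proves that there is an $R$ such that, for all $i\le k$ and all $I,J$, we have
$(i,I,J)\in R$ iff $\varepsilon_i$ leads from $I$ to $J$ relative to $R$.
The inductive step is an instance of comprehension, since $\varepsilon_i$ only mentions
earlier names. Fix such an $R$ for the whole table. It makes the \rn{name} axioms
correct, and the argument above goes through by induction on a bounded formula with
parameter $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strength}]
Item (1) follows from Propositions~\ref{prop:wsr} and~\ref{prop:uppertree}.
Item (2) follows from Propositions~\ref{prop:g1} and~\ref{prop:upperdag} and
Theorem~\ref{thm:kt}. Item (3) follows from Propositions~\ref{prop:g}
and~\ref{prop:upperdag}.
\end{proof}

\subsection{Dominance with arbitrary preorders}\label{ssc:veripb}

The dominance system maintains a \emph{core} set $\mathcal C$ and a \emph{derived} set
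$\mathcal D$ of pseudo-Boolean constraints, and a preorder $\preceq$ on assignments with
strict part $\prec$. It starts with $\mathcal C=F$, $\mathcal D=\emptyset$ and the
trivial preorder, and ends with a contradiction in $\mathcal C\cup\mathcal D$.
The conditions of its rules are certified by cutting planes derivations:
\begin{itemize}
\item A constraint implied by $\mathcal C\cup\mathcal D$ may be added to $\mathcal D$.
Members of $\mathcal D$ may be deleted, or copied to $\mathcal C$.
\item (\emph{Redundance}) $C$ may be added to $\mathcal D$, with witness $\omega$, if
every model $J$ of $\mathcal C\cup\mathcal D\cup\{\ov{C}\}$ has
$J\circ\omega\vDash\mathcal C\cup\mathcal D\cup\{C\}$ and $J\circ\omega\preceq J$.
A core constraint may be deleted if it follows by redundance from the rest of the core.
\item (\emph{Dominance}) $C$ may be added to $\mathcal D$, with witness $\omega$, if
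every such $J$ has $J\circ\omega\vDash\mathcal C$ and $J\circ\omega\prec J$.
\item If $\mathcal D=\emptyset$, then $\preceq$ may be replaced by any certified preorder.
\end{itemize}
In the extension from~\cite{Anders25}, the definition of $\preceq$ existentially
quantifies auxiliary variables, and the derivations may assume a specification of them.

\begin{corollary}\label{cor:veripb}
$\Dyn$ simulates the dominance system, also when its preorders use auxiliary variables.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:reflection} and Proposition~\ref{prop:g}, it suffices to carry out
the soundness argument of~\cite{BGMN23,Anders25} in $U^1_2$, as is done
in~\cite{KT24} for linear orders and $T^1_2$. The relation $\preceq$ is $\Sigma^b_1$.
Already $S^1_2$ proves that cutting planes is sound, and that a specification can be
satisfied by applying its witnesses in turn~\cite[Lemma~1]{Anders25}.
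So it proves that $\preceq$ is a preorder and that the conditions above hold.

Assume that $F$ is satisfiable. We prove the following bounded statement by induction
along the refutation: $\mathcal C$ is satisfiable, and for every $I\vDash\mathcal C$
there is $J\preceq I$ with $J\vDash\mathcal C\cup\mathcal D$.
For the rules in the first item, the same $J$ works, and it also satisfies the new core.
For redundance, replace $J$ by $J\circ\omega$ if it falsifies $C$.
For core deletion, first repair $I$ in the same way. For a change of order, take $J=I$.

For dominance, let $I\vDash\mathcal C$. By induction on $t$, there is a model
$M\preceq I$ of $\mathcal C$ such that no model of $\mathcal C$ with binary code less
than $t$ is $\prec M$. In the inductive step, if the assignment with code $t$ is a model
$\prec M$, we take it as the new $M$ and use transitivity.
This yields a minimal model $M\preceq I$. The invariant gives $J\preceq M$ with
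$J\vDash\mathcal C\cup\mathcal D$. If $J$ falsified $C$, then $J\circ\omega\prec M$ would
be a model of $\mathcal C$. So $J\vDash C$, as required.
At the end of the refutation the invariant is false, so $F$ is unsatisfiable.
\end{proof}

The composition problem from~\cite{RP25} can now be solved for dominance proofs.
Suppose that $F_1,\dots,F_m$ share their variables, and that each has been refuted
using its own symmetries and orders. With fresh variables $e_i$, let
\[
N=\{C\vee e_i: C\in F_i,\ 1\le i\le m\}\cup\{\ov{e_1}\vee\dots\vee\ov{e_m}\}.
\]
We translate each refutation separately into a proof of $F_i\vdash\bot$.
By \rn{rup} we have $N,\ov{e_i}\vdash F_i$, and cases on the last clause of $N$ give
$N\vdash\bot$. The translated proofs are used unchanged, although their symmetries need
not be symmetries of $N$.

\section{Conclusion}

Interference can be removed from dominance proofs without adding loops to dynamic
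constraints. Theorem~\ref{thm:structure} gives a compositional, interference-free system
with polynomial-time checking, and Theorem~\ref{thm:strength} determines its strength.
Reusing lines raises it from $\ER$ to $\QG_1$, and naming programs then raises it to
$\QG$. Reuse cannot be dispensed with unless $\ER$ simulates $\QG_1$, since tree-like
refutations stay within $\ER$ even with names.

\subsection{Future work}

Our simulations are polynomial, but we have neither optimized nor implemented them.
Lemma~\ref{lem:descent} treats clausal, lexicographic dominance directly, whereas
pseudo-Boolean proofs pass through $\QG_1$ or $\QG$. A step-by-step translation with
nearly linear overhead would be needed in practice, and so would support for
optimization problems.

It also remains to find a solving technique that makes use of the full strength of $\QG$.
Proposition~\ref{prop:g} shows that a solver could log arbitrary $\QG$ reasoning about
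quantified formulas while its checker performs only unit propagation and syntactic
comparisons.

\end{document}
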